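# Lower Bounds for Computing the Weight Distribution of Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Yao, Fazeli, and Vardy finds the weight distribution of a polar code by assembling the code from disjoint unions and direct products. We determine how few such operations suffice. For a decreasing monomial code of length $n$, the minimum lies between $2^{M/2}$ and $O(n4^M)$, where $M$ is a parameter of the frozen set that we call the *mixing width*. For Arıkan's codes on a fixed binary memoryless symmetric channel $W$, at a fixed rate $0<R<I(W)<1$, the minimum is $2^{(c+o(1))n/\sqrt{\log_2 n}}$ with an explicit constant $c>0$. The proof also gives the generalized Hamming weights of every decreasing monomial code, and shows that its natural coordinate order minimizes trellis state complexity. For unrestricted algorithms we give a reduction. If, for some $0<\varepsilon<1$, the weight distribution of every decreasing monomial code can be found in time $2^{O(n^{1-\varepsilon})}$, then the solutions of a 3-CNF formula with $N$ clauses can be counted in time $2^{N^{1-\varepsilon+o(1)}}$.

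## I. Introduction

Many bounds on the maximum-likelihood performance of a code take its weight distribution as input. For general binary linear codes, finding this distribution is #P-hard [1]. Polar codes [2] have a recursive structure and many automorphisms, so one may hope that they are much easier. Yao, Fazeli, and Vardy [3] used both features to compute exact weight distributions at length 128. Their algorithm is exponential in the *mixing factor*, the number of information bits that precede the last frozen bit. This paper asks how far that exponent can be lowered.

### A. Related Prior Work

Polar codes are decreasing monomial codes [4], [5]. Liu, Ma, and Yan [6] accelerate the algorithm of [3] with further affine symmetries. The parity-consistent decomposition described in [7] enumerates, at each level of the recursion, only the information bits that are paired with frozen bits. Formulas for low weights are surveyed in [8]. All of these are upper bounds on the cost.

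The closest lower bounds concern Reed-Muller codes. Wei [9] found their generalized Hamming weights, and Kasami et al. [10] proved that the standard bit order is optimal for their trellises. Berger and Be'ery [11] computed their state complexity, and Kashyap and Thangaraj [12] their treewidth. We follow the strategy of [12], which passes from generalized Hamming weights to tree realizations. For polar codes, this requires a new weight hierarchy theorem and a local version of the central limit theorem of Hassani, Mori, Tanaka, and Urbanke [13]. Other borrowed tools are credited where they are used.

### B. Our Contributions

We first study circuits of disjoint unions and direct products. They may split the coordinates in any way and reuse intermediate results. We find the weight hierarchy of all decreasing monomial codes (Theorem 1), and deduce that the mixing width controls the smallest circuit for each of them (Theorem 2).

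Next, we find the exact exponent for Arıkan's codes at a fixed rate $0<R<I(W)<1$. It is asymptotic to
$$\frac43\,I(W)\,\varphi\!\left(\Phi^{-1}\!\left(\frac{R}{I(W)}\right)\right)\frac{n}{\sqrt{\log_2 n}}$$
(Theorem 3). Affine symmetries and passage to the dual code do not change this expression.

Finally, we consider arbitrary algorithms for the whole class of decreasing monomial codes (Theorem 4). None runs in time $2^{O(n^{1-\varepsilon})}$, unless #3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$ for some $\delta>0$. We do not assume the exponential time hypothesis. In particular, the conclusion is unaffected by logarithmic savings in the exponent, such as those recently obtained for sparse parity checks [14].

### C. Notations

Throughout, $n=2^m$ and logarithms are binary. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\|x\|$ is the distance from $x$ to the nearest integer.

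For an $(n,k)$ binary linear code $\mathbb C$, let $\mathbb C_S$ be the subcode supported in a coordinate set $S$, and put
$$\lambda(S)=k-\dim\mathbb C_S-\dim\mathbb C_{\bar S}.$$
In terms of column ranks, $\lambda(S)=\operatorname{rank}S+\operatorname{rank}\bar S-k$. Hence $\lambda$ is nonnegative and submodular, and it is the same for $\mathbb C$ and its dual.

## II. Polar Codes and Union-Product Circuits

This section specifies the codes and the model of computation.

### A. Decreasing Monomial Codes

Consider squarefree monomials in $x_0,\dots,x_{m-1}$. A *move* deletes a variable, or replaces it by an absent variable of smaller index. A set $\mathcal I$ of monomials is *decreasing* if it is closed under moves. The evaluations of its members on $\mathbb F_2^m$ span the decreasing monomial code $\mathbb C(\mathcal I)$. Put
$$[\![f]\!]=\sum_{x_i\nmid f}2^i,\qquad \operatorname{pos}(f)=\sum_{x_i\nmid f}2^{m-1-i}.$$
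In the polar transformation matrix with bit reversal, $f$ gives row $[\![f]\!]$. The point with the same support as $f$ gives column $\operatorname{pos}(f)$. We call this column order *natural*.

The lower triangular affine group $\mathrm{LTA}(m,2)$ consists of the substitutions $x_i\mapsto x_i+\sum_{j<i}a_{ij}x_j+b_i$. Each of them acts as
$$f\mapsto f+(\text{monomials reachable from }f\text{ by one or more moves}),\tag{1}$$
and therefore preserves every decreasing monomial code [4].

Let $W$ be a binary memoryless symmetric (BMS) channel of capacity $I(W)$. The bit channel of $f$ is obtained by reading $x_{m-1},\dots,x_0$ in turn, with a minus transform for each variable of $f$ and a plus transform for each other variable. Moves do not increase its Bhattacharyya parameter [4], [5]. The polar code $\mathbb P_n(W,R)$ uses the $\lfloor Rn\rfloor$ monomials with the smallest parameters. We break ties toward larger row indices, so this code is decreasing.

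### B. Union-Product Circuits

**Definition 1.** A *circuit* is an acyclic network in which each gate has a *scope* $S$ of coordinates and represents a subset of $\{0,1\}^S$.

- An input gate represents one value of one coordinate.
- A union gate joins two disjoint sets with the same scope.
- A product gate takes the direct product of two sets with disjoint scopes.

We write $\Gamma(\mathbb C)$ for the least number of gates in a circuit whose output is $\mathbb C$.

Replacing inputs by $1$ or $X$, unions by sums, and direct products by products computes the weight enumerator.

**Example 1.** In [3], a code with mixing factor $\mathrm{MF}$ is a disjoint union of $2^{\mathrm{MF}}$ polar cosets. Each coset is a union of at most two products of cosets of half the length. The resulting circuit has size $O(n2^{\mathrm{MF}})$. Minimal trellises and the decomposition in [7] also give circuits.

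The algorithms of [3] and [6] skip sets that are affine images of sets already evaluated. This saves at most a factor $2^{O(m^2)}$. There are fewer than $2^{m^2+m}$ affine permutations, so at that cost we can add every image of every gate and write out the unions over orbits.

The next two lemmas are standard in substance. The first is the minimal tree realization [15]. The second is the counting argument for monotone circuits that goes back to Jerrum and Snir [16].

**Lemma 1.** Split the coordinates recursively in two, down to singletons. If every split $S=S_1\cup S_2$ has $\lambda(S_1)+\lambda(S_2)\le d$, then $\Gamma(\mathbb C)=O(n2^d)$. The weight distribution can then be computed from this splitting in time $2^dn^{O(1)}$.

*Proof.* The projection of $\mathbb C$ on $S$ consists of $2^{\lambda(S)}$ cosets of $\mathbb C_S$. Each is a disjoint union of products of a coset for $S_1$ and a coset for $S_2$. Each product is used at most once, and linear algebra determines where. ∎

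**Lemma 2.** Let $1\le h<n$. Then
$$\log\Gamma(\mathbb C)\ge\min\bigl(k-\dim\mathbb C_{S_1}-\dim\mathbb C_{S_2}-\dim\mathbb C_{S_3}\bigr),\tag{2}$$
where $(S_1,S_2,S_3)$ ranges over partitions of the coordinates with $|S_2|\le|S_1|\le h<|S_1|+|S_2|$.

*Proof.* Given a codeword $c$, walk down from the output. At a union gate, enter the input that contains the restriction of $c$. At a product gate, enter an input whose scope has more than $h$ coordinates, and stop if there is none. The input scopes of the final gate, together with the remaining coordinates, form a partition as in the statement.

Suppose that $c$ and $c'$ stop at the same gate. Replace the part of $c$ on $S_1$ by that of $c'$. Retracing the walk of $c$ shows that the result is a codeword. The same holds for $S_2$. Thus the parts of $c+c'$ on $S_1$ and $S_2$, extended by zeros, are codewords, and hence so is its part on $S_3$. All words stopping at this gate therefore lie in one coset of $\mathbb C_{S_1}\oplus\mathbb C_{S_2}\oplus\mathbb C_{S_3}$. Since all $2^k$ codewords stop somewhere, (2) follows. ∎

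## III. The Weight Hierarchy of Decreasing Monomial Codes

To use Lemma 2, we must control subcodes on arbitrary coordinate sets. For a decreasing set $\mathcal I$ of size $k$, define
$$k_s=|\{f\in\mathcal I:\operatorname{pos}(f)<s\}|,\qquad \Delta(s)=\frac{ks}{n}-k_s.$$

**Theorem 1.** Let $\mathbb C=\mathbb C(\mathcal I)$ be a decreasing monomial code. Then $\dim\mathbb C_S\le k_{|S|}$ for every $S$, with equality when $S$ is an initial or final interval in the natural order. In particular, the generalized Hamming weights of $\mathbb C$ are the numbers $\operatorname{pos}(f)+1$ with $f\in\mathcal I$.

Consequently, whenever $|S|=s$,
$$\lambda(S)\ge\lambda([0,s))=\Delta(s)+\Delta(n-s).\tag{3}$$
The natural order thus minimizes the trellis state dimension at every depth.

**Example 2.** The $(8,4)$ extended Hamming code has $\mathcal I=\{x_0,x_1,x_2,1\}$. The positions are $3,5,6,7$, so its weight hierarchy is $4,6,7,8$.

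We reduce to a question about sets of monomials, in the spirit of [17], and then use compressions, as in [18].

*Proof of Theorem 1.* Call a set of monomials an *upset* if it is closed under multiplication by variables.

**Claim 1.** There is an upset $\mathcal U$ with $|\mathcal U|=|S|$ and $\dim\mathbb C_S\le|\mathcal I\cap\mathcal U|$.

Let the leading monomial of a nonzero polynomial be its monomial of least row index. Let $\mathcal U$ consist of the leading monomials of all functions supported in $S$. A space of dimension $d$ has exactly $d$ leading monomials, which gives both numerical assertions.

Suppose that $p$ is supported in $S$ and has leading monomial $f$, and that $x_i\nmid f$. Multiplication by $x_i$ lowers $[\![f]\!]$ by $2^i$, and lowers every other row index by at most $2^i$. So $x_ip$, which is also supported in $S$, has leading monomial $x_if$. This proves the claim.

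**Claim 2.** Every upset $\mathcal U$ satisfies $|\mathcal I\cap\mathcal U|\le k_{|\mathcal U|}$.

We use induction on $m$. For $m\le1$, every upset is an initial segment in the order given by $\operatorname{pos}$.

For $m\ge2$, choose $i$ and divide the monomials into two sections, according to whether they contain $x_i$. In the remaining variables, both sections of $\mathcal I$ are decreasing and both sections of $\mathcal U$ are upsets. Replace each section of $\mathcal U$ by the initial segment of the same size. Initial segments are nested upsets, and the section containing $x_i$ is at least as large as the other, so the result is an upset. By induction, $|\mathcal I\cap\mathcal U|$ does not decrease.

Every change lowers $\sum_{f\in\mathcal U}\operatorname{pos}(f)$. We may therefore assume that all sections, for all $i$, are initial segments. Now if $f\notin\mathcal U$ precedes $g\in\mathcal U$, the two lie in no common section, so their supports are complementary.

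If $\mathcal U$ is not an initial segment, some such pair is consecutive. Its positions must be $n/2-1$ and $n/2$, so $f=x_0$ and $g=x_1\cdots x_{m-1}$. Since complements are unique, every monomial before $f$ lies in $\mathcal U$, and no monomial after $g$ does. Exchanging $g$ for $f$ gives an initial segment. It loses nothing, because $g\in\mathcal I$ implies $f\in\mathcal I$. This proves the claim.

The two claims give the upper bound. The evaluation of $f$ is supported in $[0,\operatorname{pos}(f)]$, so initial intervals attain it. Translation by the all-one vector reverses the natural order, so final intervals attain it too. ∎

## IV. Mixing Width of Polar Codes

We now introduce the parameter that takes the place of the mixing factor.

**Definition 2.** For $1\le j\le m$, cut the row indices $0,\dots,n-1$ into consecutive blocks of length $2^j$. Let $M_j$ count the *mixed* blocks, which contain both an information index and a frozen index. The *mixing width* is $M=\max_jM_j$.

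**Example 3.** The $(32,24)$ code with frozen set $\{0,1,2,3,4,5,8,16\}$ has mixing factor 9. Here $(M_1,\dots,M_5)=(2,3,3,2,1)$, so $M=3$. The $(128,64)$ Reed-Muller code has mixing factor 49 and mixing width 20.

**Theorem 2.** Every decreasing monomial code of length $n\ge2$ satisfies
$$2^{M/2}\le\Gamma(\mathbb C)=O(n4^M),$$
and its weight distribution can be computed in time $4^Mn^{O(1)}$. Moreover,
$$M_j\le j^{3/2}2^{-j}\,n/\sqrt m,\tag{4}$$
so that $M\le n/\sqrt m$.

*Proof.* A block consists of the monomials that share a part $g$ in $x_j,\dots,x_{m-1}$. It meets $\mathcal I$ exactly when $g\in\mathcal I$. It lies in $\mathcal I$ exactly when $gx_0\cdots x_{j-1}\in\mathcal I$.

Let $h=n/2^j$ and $Q=[0,h)$, which is the subcube $x_0=\dots=x_{j-1}=1$. The dimension of the projection of $\mathbb C$ on $Q$ counts the blocks that meet $\mathcal I$. The dimension $k_h$ of $\mathbb C_Q$ counts the blocks inside $\mathcal I$. Hence $\lambda(Q)=M_j$, and the same holds for all translates of $Q$. Lemma 1, applied to repeated halving, gives the upper bounds.

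For $h/2<s\le h$, the intervals $[0,s)$ and $[h-s,h)$ cover $Q$. They are exchanged by complementing $x_j,\dots,x_{m-1}$. Submodularity gives
$$M_j=\lambda(Q)\le2\lambda([0,s)).$$
In Lemma 2 we have $h/2<|S_1|\le h$, and the quantity minimized is at least $\lambda(S_1)$. By (3), it is at least $M_j/2$. This holds for every $j$, which proves the lower bound.

For (4), suppose that $g$ divides $g'\in\mathcal I$, both in $x_j,\dots,x_{m-1}$, and that their degrees differ by at least $j$. Moves take $g'$ to $gx_0\cdots x_{j-1}$, so the block of $g$ is not mixed. The mixed blocks therefore contain no divisibility chain of $j+1$ members, and form a union of $j$ antichains. Sperner's theorem gives
$$M_j\le j\binom{m-j}{\lfloor (m-j)/2\rfloor}\le\frac{j\,2^{m-j}}{\sqrt{m-j+1}}.$$
Since $j(m-j+1)\ge m$, (4) follows. ∎

## V. The Exact Exponent at Fixed Rates

For Arıkan's construction, the upper and lower exponents can be made to agree asymptotically.

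**Theorem 3.** Fix a BMS channel $W$ and a rate $R$ with $0<R<I(W)<1$. Put $\gamma=I(W)\,\varphi\bigl(\Phi^{-1}(R/I(W))\bigr)$. Then
$$\log\Gamma(\mathbb P_n(W,R))=\left(\frac43\gamma+o(1)\right)\frac n{\sqrt m}.$$
The minimal trellis in the natural order attains this exponent. The same formula holds for the dual code.

**Example 4.** For any BMS channel of capacity $1/2$ and $R=1/4$, the exponent is about $0.266\,n/\sqrt{\log n}$.

We prove the theorem by finding the limiting shape of $\Delta$.

### A. A Local Estimate for Polarization

Let $Z_t$ be the Bhattacharyya parameter after $t$ independent, uniformly random transforms of $W$. We use three known facts.

1. A plus step sends $Z$ to $Z^2$. A minus step sends it into $[Z\sqrt{2-Z^2},\,2Z-Z^2]$. See [19, (3), (4)].
2. Almost surely $Z_t$ tends to 0 or 1, and the event $E=\{Z_t\to0\}$ has probability $I(W)$ [2].
3. $\Pr(4^{-t}\le Z_t\le1-4^{-t})=O(2^{-t/5})$ [19, Lemma 1].

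Put $L_t=-\log Z_t$, which is finite because $I(W)<1$. A plus step doubles $L_t$. A minus step lowers it by an amount in $[0,1]$, and by at least $0.4$ if $L_t\ge1$.

Let $p_t$ count the plus steps up to time $t$. Then $Y_t=2^{-p_t}L_t$ decreases to a limit $Y\ge0$, and
$$0\le2^{p_t}(Y_t-Y)\le D_t:=\sum_{i\ge0}2^{-i}G_i.\tag{5}$$
Here $G_i$ counts the minus steps after time $t$ that are taken while the number of plus steps is $p_t+i$. These are geometric variables of mean 1. Thus $D_t$ is independent of the history $\mathcal F_t$, has mean 2, and has finite moments that do not depend on $t$.

**Lemma 3.** Almost surely on $E$ we have $Y>0$. Also, $\Pr(Y=v)=0$ for every $v>0$.

*Proof.* By (5), $\Pr(Y=0\mid\mathcal F_t)\le2/L_t$, which tends to 0 on $E$. Lévy's zero-one law gives the first assertion.

For the second, suppose that $L_t\ge12$, and put $d=2^{p_t}(Y_t-v)$. If $d>4$, then $Y=v$ requires $D_t>4$, which has probability at most $1/2$. If $d\le4$, then eleven minus steps in a row force $Y<v$. In both cases
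$$\Pr(Y=v\mid\mathcal F_t)\le1-2^{-11}.$$
Almost surely on $\{Y=v\}$, however, $L_t\to\infty$ and this conditional probability tends to 1. So the event is null. ∎

For $0\le b<2^j$, let $w(b)$ be the number of binary ones in $b$. Let $N_b$ count the information monomials of $\mathbb P_n(W,R)$ with position in $[b2^{m-j},(b+1)2^{m-j})$. This interval fixes the last $j$ transforms, of which $w(b)$ are plus steps.

**Lemma 4.** For fixed $j$ and $m\to\infty$, there are numbers $\rho_m$, independent of $b$, such that
$$N_b=2^{m-j}\left(\rho_m+\frac{2\gamma\,w(b)+o(1)}{\sqrt m}\right).$$

*Proof.* Put $t=\lceil m^{1/4}\rceil$ and $H=\{L_t>2t\}$. By facts 2 and 3, $\Pr(H\triangle E)\to0$. On $H$ we have $0\le\log L_t\le t+O(1)=o(\sqrt m)$.

Let $l$ be $m$ or $m-j$. The variable $B=p_l-p_t$ is binomial and independent of $\mathcal F_t$. We first show that, outside an event of probability $o(m^{-1/2})$,
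$$|\log L_l-\log L_t-B|\le t^{-1/2}\ \text{ on }H,\qquad L_l<1\ \text{ off }H.\tag{6}$$
By (5), $2^B(L_t-D_t)\le L_l\le2^BL_t$. The eighth moment gives $\Pr(D_t>\sqrt t)=O(1/m)$, which proves the first part.

Off $H$, fact 3 lets us assume that $Z_t>1-4^{-t}$. By fact 1, $1-Z_t^2$ is a supermartingale. Hence $\Pr(Z_l\le1/2\mid\mathcal F_t)=O(4^{-t})$, which proves the second part.

Let $\theta$ be the least value of $L_m$ among the selected bit channels. With $l=m$, (6) and the central limit theorem give
$$\Pr\bigl(\log L_m\ge m/2-z\sqrt m/2\bigr)\to I(W)\Phi(z)$$
for each fixed $z$. Therefore, as in [13],
$$\log\theta=\frac m2-\Bigl(\Phi^{-1}\bigl(R/I(W)\bigr)+o(1)\Bigr)\frac{\sqrt m}2.\tag{7}$$

Now take $l=m-j$ and $w=w(b)$. With the last $j$ steps fixed by $b$, we have $2^w(L_l-j)\le L_m\le2^wL_l$. Hence
$$\Pr(L_l>2^{-w}\theta+j)\le2^{-l}N_b\le\Pr(L_l\ge2^{-w}\theta).\tag{8}$$
We claim that both bounds equal $P_w+o(m^{-1/2})$, where
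$$P_w=\Pr(H,\ \log L_t+B\ge\log\theta-w).$$

By (6), and since $\theta\to\infty$, a discrepancy requires $H$ and two further events. First, $\|\log L_t-\log\theta\|\le\eta_m$, for a deterministic sequence $\eta_m\to0$. Second, $B$ must take one value determined by $\mathcal F_t$, which has conditional probability $O(m^{-1/2})$.

Now $\log L_t\equiv\log Y_t\pmod1$. On $E$, Lemma 3 shows that this converges almost surely to a variable with no atoms on the circle. An atomless measure gives uniformly small mass to short arcs. So the first event, intersected with $H$, has probability $o(1)$. This proves the claim.

Finally, $P_{w+1}-P_w$ is the probability that $H$ holds and $B$ equals one integer determined by $\mathcal F_t$. That integer is $\log\theta+o(\sqrt m)$, uniformly on $H$. By (7) and the de Moivre–Laplace theorem,
$$P_{w+1}-P_w=\frac{2\gamma+o(1)}{\sqrt m}.$$
Take $\rho_m=P_0$. ∎

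### B. Proof of Theorem 3

The limiting shape is the Takagi function $T(x)=\sum_{i\ge0}2^{-i}\|2^ix\|$, whose link with binary digit sums is classical [20].

**Claim 3.** Uniformly in $s$, we have $\Delta(s)=(\gamma T(s/n)+o(1))\,n/\sqrt m$.

Fix $j$. The average of $w(b)$ is $j/2$, and the average of $N_b$ is $k/2^j$. For $0\le a\le 2^j$, Lemma 4 gives
$$\Delta(a2^{m-j})=\sum_{b<a}\left(\frac k{2^j}-N_b\right)=\Bigl(\gamma\,2^{-j}\sum_{b<a}(j-2w(b))+o(1)\Bigr)\frac n{\sqrt m}.$$
The first $j$ terms of $T$ have total slope $j-2w(b)$ on $[b2^{-j},(b+1)2^{-j}]$. The other terms vanish at its endpoints. So the claim holds at multiples of $2^{m-j}$.

An aligned interval of $2^{m-i}$ positions contains one monomial from each row block of length $2^i$. Its number of information monomials therefore differs from $k/2^i$ by at most $M_i$. Rounding $s$ down to a multiple of $2^{m-j}$ removes at most one such interval for each $i>j$. By (4), this changes $\Delta(s)$ by at most
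$$\frac n{\sqrt m}\sum_{i>j}i^{3/2}2^{-i}.$$
Since $T$ is uniformly continuous and $j$ is arbitrary, the claim follows.

**Claim 4.** On $[0,1]$, we have $\min(2x,1-x)\le T(x)\le2/3$.

For the upper bound, group the terms in pairs and use $\|x\|+\|2x\|/2\le1/2$. For the lower bound, let $\delta\ge0$ be the maximum of $\min(2x,1-x)-T(x)$. If $x\ge1/2$, then $T(x)\ge1-x$. If $x\le1/2$, the symmetry $T(x)=T(1-x)$ gives
$$T(x)=x+\tfrac12T(1-2x)\ge\min(2x,1-x)-\delta/2.$$
Hence $\delta\le\delta/2$, so $\delta=0$.

We can now bound $\Gamma$ from above. Apply Lemma 1, splitting off the last coordinate at each step. By (3) and the two claims, we may take $d=(\frac43\gamma+o(1))n/\sqrt m$.

For the lower bound, apply Lemma 2 with $h=n/3$. Write $|S_1|=\alpha n$ and $|S_2|=\beta n$, so that $\alpha,\beta\le1/3<\alpha+\beta$. By Theorem 1, the quantity minimized in (2) is at least $\sum_i\Delta(|S_i|)$. Claim 4 gives
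$$T(\alpha)+T(\beta)+T(1-\alpha-\beta)\ge2\alpha+2\beta+(1-\alpha-\beta)>\frac43,$$
and Claim 3 completes the bound.

For the dual code, $\dim(\mathbb C^\perp)_S=|S|-k+\dim\mathbb C_{\bar S}$. This replaces $\Delta(s)$ by $\Delta(n-s)$, and the symmetry of $T$ gives the same result. ∎

## VI. A Lower Bound for Arbitrary Algorithms

An algorithm need not construct a circuit. It could use cancellations, or coincidences between weight enumerators. This section limits all such methods on the class of decreasing monomial codes, each given by its frozen set.

**Theorem 4.** The satisfying assignments of a 3-CNF formula with $N$ clauses can be counted in deterministic time $2^{O(\log^2N)}$, given an oracle for the weight distributions of decreasing monomial codes of length $O(N\log^{18}N)$ and rate $1/2+o(1)$.

Hence, for $0<\varepsilon<1$, an algorithm for these distributions with running time $2^{O(n^{1-\varepsilon})}$ would solve #3-SAT in time $2^{N^{1-\varepsilon+o(1)}}$.

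The difficulty is that each monomial we select forces many others into the code. We handle this through an intermediate problem.

**Definition 3.** A *local system* in $y_0,\dots,y_{r-1}$ consists of decreasing sets $\mathcal J_1,\dots,\mathcal J_p$ and a Boolean network of NAND gates with $p$ inputs. Each $\mathcal J_i$ may have one *marked* monomial, which must not be reachable by moves from another member.

A *solution* is a tuple of polynomials $U_i\in\operatorname{span}\mathcal J_i$, with every marked coefficient equal to 1, such that the network accepts $(U_1(y),\dots,U_p(y))$ for every $y\in\mathbb F_2^r$. The *size* of the system is $p$ plus the number of gates.

### A. Representing Formulas by Local Systems

The network applies the same test at every point, without being told which point it is. The transitivity of LTA, used in [3] to save work, lets us supply that information.

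**Lemma 5.** From a 3-CNF formula with $N$ clauses, one can construct in polynomial time a local system of size $O(\log^2N)$ with $2^r=O(N\log^2N)$. Its number of solutions is $|\mathrm{LTA}(r,2)|$ times the number of satisfying assignments.

*Proof.* We may assume that every variable occurs. By repeating clauses and literals, we obtain $2^{\ell-2}=O(N)$ clauses of four literals each. Index the literal slots by $a=(a_1,\dots,a_\ell)\in\mathbb F_2^\ell$, where $(a_1,a_2)$ is the place within the clause.

The variables $y$ are $a_1,\dots,a_\ell$ and $q$ *padding* variables, where $q$ is least with $2^q>\ell^2+2\ell$. Give the former the costs $3,5,\dots,2\ell+1$ and the latter the costs $1,2,4,\dots,2^{q-1}$. Order all $r=\ell+q$ variables by cost.

The cost of a monomial or a point is the total cost of its support, so every move lowers cost. Put $\sigma=2^q-1$. Each slot extends to exactly one point of cost $\sigma$.

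*Step 1: Reading the point.* Add unknowns $P_i$ with sets $\{1,y_0,\dots,y_i\}$, and mark $y_i$. The possible tuples $P=(P_0,\dots,P_{r-1})$ are exactly the elements of $\mathrm{LTA}(r,2)$.

By (1), an LTA substitution preserves every span and every marked coefficient. It also permutes the points, so it maps solutions to solutions. Each value of $P$ thus occurs in equally many solutions. It remains to count those with $P_i=y_i$ for all $i$, and for these the network can read $y$.

With $O(\ell^2)$ gates, it compares the Hamming weight $|y|$ with each of $0,\dots,r$, and compares the cost of $y$ with $\sigma$.

*Step 2: Functions that ignore given variables.* Let $D$ be a set of variables. For $0\le d\le r$, take an unknown $U^{(d)}$ of degree at most $d$. Require it to vanish when $|y|<d$. This says exactly that it is homogeneous of degree $d$, and its values at points of weight $d$ are then its coefficients.

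Require it also to vanish at the points of weight $d$ whose support meets $D$. Then $\sum_dU^{(d)}$ runs exactly once through the functions independent of $D$. This step adds $O(\ell)$ to the size. A function independent of the padding variables will be called a *table*.

*Step 3: Prescribed tables.* Let $c:\mathbb F_2^\ell\to\mathbb F_2$ be given. For $\beta\in\{0,1\}$, let $\mathcal J^\beta$ contain all monomials of cost below $\sigma$, and those of cost $\sigma$ whose slot $a$ has $c(a)=\beta$. Both sets are decreasing.

Require $H^\beta\in\operatorname{span}\mathcal J^\beta$ to vanish at all points of cost below $\sigma$. Its coefficients of cost below $\sigma$ are then zero, and its values at cost $\sigma$ are its remaining coefficients. Take a table $C$, and require $H^1=C$ and $H^0=1+C$ at the points of cost $\sigma$. These conditions have a unique solution, and in it $C=c$.

*Step 4: The formula.* Let $\pi$ be a permutation with one cycle for each variable of the formula, running through the slots of that variable. Assignments correspond to tables $G$ with $G\circ\pi=G$.

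By Beneš's theorem [21], we can find in polynomial time a factorization $\pi=\tau_1\circ\dots\circ\tau_{2\ell-1}$. Here $\tau_j$ adds a bit $c_j(a)$ to one coordinate $a_{i_j}$, and $c_j$ does not depend on that coordinate. Prescribe each $c_j$ by Step 3.

Put $G_0=G$. Introduce tables $G_j$, and tables $A_j,B_j$ independent of $a_{i_j}$, subject to
$$G_{j-1}=A_j+a_{i_j}B_j,\qquad G_j=G_{j-1}+c_jB_j.$$
These equations force $G_j=G_{j-1}\circ\tau_j$. Require $G_{2\ell-1}=G$.

Finally, prescribe the table $\nu$ that indicates the negated literals. Take four tables $F_\alpha$, for $\alpha\in\mathbb F_2^2$, independent of $a_1$ and $a_2$. Require $F_\alpha=G+\nu$ wherever $(a_1,a_2)=\alpha$, and require $\bigvee_\alpha F_\alpha=1$ everywhere.

The conditions hold exactly when $G$ is a satisfying assignment, and $G$ determines all auxiliary unknowns. There are $O(\ell)$ tables, so the size is $O(\ell^2)$. ∎

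### B. Representing Local Systems by Codes

We next encode a quartic form in codeword weights modulo 16. The congruence is the one behind the Ax–McEliece divisibility theorem. Similar partition polynomials describe transversal gates of quantum Reed-Muller codes [22].

**Lemma 6.** The number of solutions of a local system of size $\Lambda$ in $r$ variables can be computed from the weight distributions of $2^{O(\Lambda)}$ decreasing monomial codes of length $O(\Lambda^82^r)$. The reduction takes time $2^{O(\Lambda+r)}$, and the rates tend to 0 as $\Lambda\to\infty$.

*Proof.* Add an unrestricted unknown $U_i$ for each gate, and an unrestricted companion $V_i$ for every $U_i$. Add constants $U_0=V_0=1$, each given by the marked set $\{1\}$. Impose the equations
$$U_iV_0+U_0V_i=0,\qquad U_gV_0+U_iV_j+U_0V_0=0,\qquad U_oV_0+U_0V_0=0,$$
respectively for every $i\ge1$, every gate $g=\mathrm{NAND}(i,j)$, and the output $o$. The number of solutions is unchanged.

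Let $\mathcal E$ consist of the triples $(i,j,e)$ for which $U_iV_j$ occurs in equation $e$. Add an unrestricted unknown $R_e$ for each equation, and a marked constant $K_{ije}=1$ for each triple. Put
$$Q=\sum_{(i,j,e)\in\mathcal E}U_iV_jR_eK_{ije},\qquad \Sigma=\sum_{\text{all unknowns}}(-1)^{\sum_yQ(y)}.\tag{9}$$
Summing over the $R_e$ shows that $\Sigma$ is a known power of two times the number of solutions.

A sum in which $f\in\mathcal J$ has coefficient 1 equals the sum over $\operatorname{span}\mathcal J$ minus the sum over $\operatorname{span}(\mathcal J\setminus\{f\})$. For a marked $f$, both sets are decreasing. It therefore suffices to evaluate $2^{O(\Lambda)}$ sums of the form (9) without marks. Fix one of them.

*Labels.* Introduce variables $z_1,\dots,z_{24h}$, ordered above all the $y_i$. Give $z_i$ cost $i$, and let $\Omega$ be their total cost. Pair $z_i$ with $z_{24h+1-i}$, so that all pairs have equal cost. Divide the pairs into three groups of $4h$.

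Choose the least $h$ for which $\binom{4h-1}{3h}$ is at least the number of unknowns. This binomial coefficient grows faster than $8^h$, so $2^{24h}=O(\Lambda^8)$.

Label the $U_i$ by distinct products of $3h$ pairs from the first group, all avoiding one reserved pair. Label the $V_j$ and the $R_e$ in the same way within the second and third groups. Label $K_{ije}$ by the product of the variables absent from the labels of $U_i$, $V_j$, and $R_e$. All labels are distinct and have cost $\Omega/4$.

Four labels partition the $z$-variables exactly when they label a term of $Q$. Indeed, a reserved pair forces the use of exactly one $K$-label, and that label determines the other three.

*The code.* Let $\mathcal I_0$ consist of all monomials $f(z)g(y)$ in which $f$ has cost below $\Omega/4$. Form $\mathcal I$ by adding $f(z)g(y)$ whenever $f$ labels an unknown and $g$ lies in the set of that unknown.

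A move on a $z$-variable leads into $\mathcal I_0$. A move on a $y$-variable keeps $f$, and keeps $g$ in its decreasing set. Hence $\mathcal I$ is decreasing. By Chebyshev's inequality, only a fraction $O(1/h)$ of the $z$-monomials have cost at most $\Omega/4$, so the rate tends to 0.

*The weights.* Fix a codeword and a point $y$. The restriction of the codeword is the sum of a set $\mathcal K$ of $z$-monomials, each of cost at most $\Omega/4$. By inclusion-exclusion, its Hamming weight is
$$\sum_{\emptyset\ne\mathcal K'\subseteq\mathcal K}(-2)^{|\mathcal K'|-1}\,2^{u(\mathcal K')},$$
where $u(\mathcal K')$ counts the $z$-variables absent from every member of $\mathcal K'$. We reduce each term modulo 16.

- If $|\mathcal K'|\le3$, the absent variables have cost at least $\Omega/4=3h(24h+1)>3\cdot24h$. So $u(\mathcal K')\ge4$, and the term vanishes.
- If $|\mathcal K'|\ge5$, the term vanishes because of its first factor.
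- If $|\mathcal K'|=4$, the term is 8 when $u(\mathcal K')=0$, and vanishes otherwise. By the cost bound, $u(\mathcal K')=0$ holds exactly for four labels that partition the variables.

The whole codeword therefore has weight $8\sum_yQ(y)$ modulo 16, where each unknown is read as the coefficient polynomial of its label. If $A_w$ is the number of codewords of weight $w$, then
$$\sum_{8\mid w}(-1)^{w/8}A_w=2^{|\mathcal I_0|}\,\Sigma,$$
which recovers $\Sigma$. ∎

### C. Proof of Theorem 4

Combine Lemmas 5 and 6, with $\Lambda=O(\log^2N)$. This gives $2^{O(\log^2N)}$ codes of length $n=O(N\log^{18}N)$ and rate $o(1)$.

To change the rate, add a largest variable $x$. Replace $\mathcal I$ by the union of $x\mathcal I$ and all monomials not containing $x$. This set is decreasing, and its code has rate $1/2+o(1)$. The codewords are the pairs $(v+c,v)$ with $v$ arbitrary and $c\in\mathbb C(\mathcal I)$, so the new weight enumerator is
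$$\sum_wA_w(2X)^w(1+X^2)^{n-w}.$$
The polynomial multiplying $A_w$ has lowest degree $w$. Hence the numbers $A_w$ can be recovered in polynomial time. ∎

## VII. Conclusion

For decreasing monomial codes, the mixing width determines the least number of unions and products, up to a constant factor in the exponent and a factor $O(n)$. For Arıkan's codes on a noisy BMS channel at a fixed rate below capacity, the optimal exponent has order $n/\sqrt{\log n}$, and the natural trellis attains its leading constant. For arbitrary algorithms on all decreasing monomial codes, a power saving in the exponent would give one for #3-SAT.

Two cases lie outside these results. Theorem 3 does not cover rates that approach capacity, where there can be far fewer mixed blocks [19]. The codes of Theorem 4 are not shown to arise from the reliability order of a channel, so that theorem does not exclude a faster method designed specifically for Arıkan's construction.
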